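# Standard Errors from Refitted Deep Regression Models with Interval-Censored Failure Time Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep partially linear transformation models, standard errors have been computed by moving the regression coefficient a step $h_n\asymp n^{-1/2}$, training the network again, and differencing each subject's log-likelihood. We determine when this is valid. Let $\epsilon_n=o(n^{-1/4})$ be the convergence rate guaranteed by the entropy and approximation error of the sieve. The variance estimator is consistent for all such sieves if and only if $h_n/\epsilon_n\to\infty$, so the smallest step that is always safe has order $n^{-1/4}$. At the customary step, coverage can tend to zero even though every maximization is exact and the coefficient is estimated efficiently. We also find the exact condition for a clipped version of the estimator on sieves that contain least favorable paths. At the customary step it requires $\epsilon_n=o(n^{-3/8})$, which is strictly more than efficiency requires. Finally, an information bound shows that eight of nine standard errors recently reported for the Alzheimer's Disease Neuroimaging Initiative data are smaller than the model permits.

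## 1 Introduction

Deep neural networks have become a popular way to adjust for nuisance covariates in survival analysis. Their appeal rests partly on Schmidt-Hieber (2020), who showed that sparse networks estimate compositions of smooth functions at nearly the minimax rate. Zhong et al. (2022) placed such a network in a partially linear proportional hazards model. Wu et al. (2024) and Du et al. (2024) treated current status and interval-censored data, and Yuan et al. (2025) extended the approach to transformation models. In all of these models, the purpose of the linear term is to deliver a coefficient with a standard error.

Under general interval censoring the efficient information has no closed form, so it is often estimated from the profile likelihood. Murphy and van der Vaart (1999, 2000) justified second differences of the total profile log-likelihood with steps as small as $n^{-1/2}$. Zeng et al. (2017) used outer products of first differences of the individual contributions, which need fewer refits and give a positive semidefinite matrix. Yuan et al. (2025) applied the latter method to networks, keeping the step $n^{-1/2}$, and supported it by simulation.

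The two methods ask different things of the optimizer. Second differences use only the maximum value. First differences of individual contributions use the maximizer itself, and two trained networks must then agree to $o(n^{-1/2})$ after allowing for the change in the coefficient. This is far below the error of either network.

Existing theory does not decide whether they do. Hong et al. (2015) studied step sizes for numerical derivatives in extremum estimation. Deng et al. (2025) gave sufficient conditions for numerical profile derivatives in high-dimensional models by comparing each refit with the population profile path. Caponnetto and Rakhlin (2006) showed that approximate empirical optimizers draw together in a fixed Donsker class, and Kur et al. (2023) treated convex classes at the scale of the minimax rate. We need growing nonconvex classes and a much finer scale.

The present study gives necessary and sufficient conditions for the first-difference method, with and without clipping. Sufficiency of large steps is close in spirit to Deng et al. (2025). The main contributions are its converse, which holds even under exact maximization, and the sharp region in which clipping rescues small steps. To our knowledge, both are new. We then revisit the data analysis of Yuan et al. (2025), whose unusually small standard errors prompted the question.

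## 2 Methods

### 2.1 Model, Data Structure and Likelihood

Given $X\in\mathbb R^p$ and $W\in\mathbb R^d$, the failure time $T$ has cumulative hazard
$$G_r\big[\Lambda(t)\exp\{\beta^\top X+\phi(W)\}\big],\qquad G_r(x)=r^{-1}\log(1+rx).$$
Here $r\ge0$ is known and $G_0(x)=x$. A subject is examined at times $U_1<\dots<U_K$, where $K\ge1$ may be random. We observe $X$, $W$ and the resulting interval $(L,R]$ containing $T$, for $n$ independent subjects.

Put $\eta(t,W)=\log\Lambda(t)+\phi(W)$ and identify $\theta=(\beta,\eta)$ with the index $\theta(t)=\beta^\top X+\eta(t,W)$. Let $F(u)=1-\exp\{-G_r(e^u)\}$ and $f=F'$. One subject contributes
$$\ell_\theta=\log\{F(\theta(R))-F(\theta(L))\},$$
with $\theta(0)=-\infty$ and $\theta(\infty)=\infty$. Write $\mathbb P_n$ for the empirical measure, $P$ for the true law, $\theta_0$ for the true parameter, and $\mathcal L_n(\theta)=n\mathbb P_n\ell_\theta$.

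### 2.2 Deep Neural Network and Parameter Estimation

Estimation is over $\Theta_n=\mathcal D\times\mathcal H_n$, where $\mathcal D\subset\mathbb R^p$ is compact and $\mathcal H_n$ is a sieve for $\eta$. The main example, which we call the *deep sieve*, follows Yuan et al. (2025). In it, $\phi$ is a sparse network with weights bounded by one and $|\phi|\le B$, and $\Lambda$ is a monotone spline. We include a spline intercept and require $B^{-1}\le(\log\Lambda)'\le B$ and $|\log\Lambda|\le B'$ over the examination period, with $B'$ large compared with $B$.

Training need not be exact. For a tolerance $\tau_n\ge0$, the fit $\hat\theta=(\hat\beta,\hat\eta)$ and the refits $\hat\theta_j=(\hat\beta+h_ne_j,\hat\eta_j)$, $j=1,\dots,p$, are members of $\Theta_n$ satisfying
$$\mathcal L_n(\hat\theta)\ge\max_{\Theta_n}\mathcal L_n-\tau_n,\qquad \mathcal L_n(\hat\theta_j)\ge pl_n(\hat\beta+h_ne_j)-\tau_n.\tag{1}$$
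Here $e_j$ is the $j$th unit vector and $pl_n(\beta)=\max_{\eta\in\mathcal H_n}\mathcal L_n(\beta,\eta)$.

### 2.3 Variance Estimation

The numerical scores and the information estimator of Yuan et al. (2025) are
$$D_j=h_n^{-1}(\ell_{\hat\theta_j}-\ell_{\hat\theta}),\qquad \hat I=\mathbb P_nDD^\top.$$
The covariance of $\hat\beta$ is estimated by $(n\hat I)^{-1}$. We also consider the clipped estimator $\tilde I$, obtained by replacing each $D_j$ with $\max\{-M,\min(D_j,M)\}$ for a constant $M$. For comparison, when $p=1$ the second-difference estimator is
$$\bar I=-\{pl_n(\hat\beta+h_n)-2pl_n(\hat\beta)+pl_n(\hat\beta-h_n)\}/(nh_n^2).$$

## 3 Asymptotic Properties

For a direction $v=b^\top X+q(t)+z(W)$, let $\dot\ell_\theta[v]$ be the derivative of $\ell_{\theta+sv}$ at $s=0$. We omit the subscript at $\theta_0$. Define $\langle v,w\rangle=P\dot\ell[v]\dot\ell[w]$ and $\|v\|^2=\langle v,v\rangle$.

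A *nuisance direction* is a bounded function $q(t)+z(W)$. It is *regular* if $q$ is Lipschitz. Let $g_j^*$ be the projection of $X_j$ on the closure of the nuisance directions. The efficient score has components $\ell_j^*=\dot\ell[X_j-g_j^*]$, and the efficient information is $I=P\ell^*\ell^{*\top}$.

Let $\epsilon_n\to0$ and $\kappa_n=n\epsilon_n^2$. Throughout, we assume
$$\kappa_n\ge\log n,\qquad n^{-1/2}\lesssim h_n\to0,\qquad 0\le\tau_n\le\kappa_n.$$
The last inequality says that optimization error does not exceed statistical error. We use the following conditions.

**(C1)** The covariates are bounded. The examination times lie in $[\underline t,\bar t\,]\subset(0,\infty)$, are at least $\delta_0>0$ apart, and are independent of $T$ given $(X,W)$. The matrix $I$ is nonsingular, and $\beta_0$ is interior to $\mathcal D$.

**(C2)** For a constant $B_0$, the function $\eta_0$ and every $\eta\in\mathcal H_n$ satisfy $|\eta|\le B_0$ and $\eta(t',w)-\eta(t,w)\ge(t'-t)/B_0$ for $\underline t\le t\le t'\le\bar t$.

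**(C3)** The set $\mathcal H_n$ is compact in the supremum norm and has a $1/n$-net of log-cardinality $O(\kappa_n)$.

**(C4)** There is a set $\mathcal G\ni0$ of regular nuisance directions whose closure contains every $g_j^*$. For each $g\in\mathcal G$, we have $\inf_{\eta\in\mathcal H_n}\|\eta-\eta_0+sg\|=O(\epsilon_n)$, uniformly in sufficiently small $s\ge0$.

**(C5)** There are nonrandom regular nuisance directions $g_{nj}$, with bounded supremum norms and Lipschitz constants, such that $\|g_{nj}-g_j^*\|=O(\epsilon_n)$. With probability tending to one, $\hat\eta-h_ng_{nj}$ and $\hat\eta_j+h_ng_{nj}$ belong to $\mathcal H_n$.

Conditions (C1) and (C2) keep the likelihood smooth and bounded. Conditions (C3) and (C4) are the entropy and approximation bounds that produce the rate $\epsilon_n$. Under the smoothness assumptions of Yuan et al. (2025), they hold for a suitably sized deep sieve with ReLU activation and
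$$\epsilon_n=(\alpha_n+n^{-\xi/(2\xi+1)})\log^2n,$$
where $\alpha_n$ is the composition rate of $\phi_0$ and $\xi$ is the smoothness of $\Lambda_0$. To see this, let $\mathcal G$ consist of polynomials, and note that adding a polynomial to $\phi_0$ only appends a smooth layer to the composition. Then apply Lemma 5 and the approximation bound in the proof of Theorem 1 of Schmidt-Hieber (2020), together with spline approximation (Schumaker, 2007). No smoothness of $g_j^*$ is needed.

Condition (C5) says that a fit can be moved along an approximately least favorable path without leaving the sieve. Assumptions of this kind underlie efficiency proofs for sieve estimators (Shen, 1997). In the deep sieve, the bound $B'$ is inactive at any consistent fit, because $\phi$ and the slope of $\log\Lambda$ are bounded by $B$. Small constants can therefore be added to such a fit. Hence (C5) holds when $\beta_0=0$ and $X$ is independent of $W$ and the examinations, as under the null hypothesis of a randomized trial, since then $g_j^*=EX_j$.

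The results are stated in four theorems, with proofs in the supplementary materials.

**Theorem 1.** *Suppose that (C1)–(C4) hold.*

*(a) If $h_n/\epsilon_n\to\infty$, then for any fits satisfying (1), $\mathbb P_n(D_j-\ell_j^*)^2\to0$ and $\hat I\to I$ in probability.*

*(b) Suppose that, with probability tending to one, all constants in a fixed neighborhood of zero can be added to an exact refit without leaving $\mathcal H_n$, as in the deep sieve. Then there are refits satisfying (1) and a constant $c>0$ such that $\hat I_{jj}\ge c\tau_n/(nh_n^2)$ with probability tending to one.*

Taking $\tau_n=\kappa_n$ in (b) shows that, for the deep sieve and at every true parameter, refits that converge at the full rate can make $\hat I$ diverge whenever $h_n=o(\epsilon_n)$. The next theorem shows that exact training is not a general remedy.

Let $P_0$ be the proportional odds model ($r=1$) with $p=d=1$, $\beta_0=0$, $\phi_0=0$, $\Lambda_0(t)=t$ and one examination at time 1. Under $P_0$, let $X$ be a fair sign and let $W$ be independent of it and uniform on $[0,1]$. Then $I=1/4$.

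**Theorem 2.** *Let $\epsilon_n=o(n^{-1/4})$, $h_n\lesssim\epsilon_n$ and $\tau_n=0$. Under $P_0$ there is a sieve of one-hidden-layer ReLU networks satisfying (C1)–(C5) such that*
$$n^{1/2}\hat\beta\xrightarrow{d}N(0,I^{-1}),\qquad \bar I\xrightarrow{p}I,\tag{2}$$
*but, for some $c>0$,*
$$\Pr\{\hat I\ge I+c(\epsilon_n/h_n)^{3/2}\}\to1.$$
*In particular, if $h_n\asymp n^{-1/2}$, the Wald interval based on $\hat I$ has coverage tending to zero.*

By passing to subsequences, Theorems 1 and 2 show that $h_n/\epsilon_n\to\infty$ is necessary and sufficient for consistency over all sieves with a given rate $\epsilon_n=o(n^{-1/4})$. The choice $h_n\asymp n^{-1/4}$ works for every such rate, and no step of smaller order does.

The failure in Theorem 2 comes from a few subjects whose fitted values jump. This suggests clipping. Fix $M\ge2\max_j\|\ell_j^*\|_\infty$, where the right side is finite under (C5), and define
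$$\rho_n=\min\{1,\ h_n\kappa_n+\tau_n\}.$$

**Theorem 3.** *Suppose that (C1)–(C5) hold and*
$$\epsilon_n\rho_n^{1/2}/h_n\to0.\tag{3}$$
*Then $\tilde I\to I$ in probability.*

**Theorem 4.** *Let $\epsilon_n=o(n^{-1/4})$ and $h_n\lesssim\epsilon_n\rho_n^{1/2}$. Under $P_0$ there are a sieve and fits satisfying (1), (C1)–(C5) and (2) such that*
$$\liminf_n\Pr(\tilde I\ge I+c)>0$$
*for some $c>0$. If $\tau_n=0$, this holds for every choice of the maximizers.*

Thus (3) is the exact condition for the clipped estimator. At the customary step $h_n\asymp n^{-1/2}$ it becomes
$$\epsilon_n=o(n^{-3/8})\qquad\text{and}\qquad\tau_n=o(1/\kappa_n).$$
If $\epsilon_n=n^{-\gamma/(2\gamma+1)}$ times a positive power of $\log n$, the first requirement is $\gamma>3/2$, whereas the usual rate condition for efficiency is $\gamma>1/2$. The second requirement says that larger sieves must be trained more accurately, and that no fixed positive tolerance suffices.

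## 4 Application

A reported standard error can be checked against the following bound without access to the data. It rests on the classical fact that grouping cannot increase Fisher information.

**Proposition 1.** *For any $\theta_0$ and any examination scheme independent of $T$ given $(X,W)$ for which $I$ is nonsingular,*
$$\{(I^{-1})_{jj}/n\}^{1/2}\ \ge\ \left\{\frac{1+2r}{n\operatorname{Var}(X_j)}\right\}^{1/2}.$$

Yuan et al. (2025, Table 3) fitted the model to 742 participants in the Alzheimer's Disease Neuroimaging Initiative. Their supplement states that continuous variables were standardized, so we take Age to have variance 1. Gender is binary and has variance at most $1/4$. The APOE$\epsilon$4 count lies in $\{0,1,2\}$ and has variance at most 1.

**Table 1.** Reported standard errors, with the bound of Proposition 1 in parentheses.

| $r$ | Age | Gender | APOE$\epsilon$4 |
|---|---|---|---|
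| 0 | 0.029 (0.037) | 0.048 (0.073) | 0.045 (0.037) |
| 1 | 0.032 (0.064) | 0.034 (0.127) | 0.034 (0.064) |
| 2.6 (selected) | 0.029 (0.091) | 0.045 (0.183) | 0.045 (0.091) |

Eight of the nine values fall below the bound, and the same eight do so if all 938 participants are counted. In the selected model, the value for Gender implies about 16 times the largest possible information.

The Age estimate in that model is 0.089, with a reported $p$-value of 0.002. A standard error respecting the bound in Table 1 gives a Wald statistic below 1. The selected model therefore does not support a significant Age effect, in agreement with the four comparison methods in the same table.

We have not rerun the analysis and cannot establish the cause. The error has the direction found in Theorems 1(b) and 2. The simulations of Yuan et al., in which the standard errors behaved well, used much smaller learning rates than their application.

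## 5 Discussion and Concluding Remarks

The step $n^{-1/2}$ is inherited from theory for maximum values and does not carry over to maximizers in a nonconvex sieve. The simplest remedy is a step of order $n^{-1/4}$. By Theorem 1, it needs neither exact training nor (C5).

Our results have three limitations. First, the sieves in Theorems 2 and 4 are constructed for the purpose. For the full deep sieve we prove failure under inexact training, and we do not know whether its exact maximizer also fails at $h_n\asymp n^{-1/2}$. Second, we have verified (C5) for the deep sieve only in the randomized null case. Third, (C1) excludes arbitrarily close examinations, although Proposition 1 allows them. The finite-sample choice of the constant in $h_n$ also deserves numerical study.

# Supplementary Materials

We drop the subscript $n$ from $\epsilon,\kappa,h,\tau,\rho$. The positive constants $c$ and $C$ may change between lines. Unless another probability is given, inequalities between random quantities hold with probability tending to one.

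## Section S.1: Preliminary Lemmas

Let $\Theta$ be the convex set of parameters with $\beta$ in a fixed open ball containing $\mathcal D$ and $\eta$ satisfying (C2) with $2B_0$ in place of $B_0$. For a direction $w$, put $|w|^2=w(L)^2+w(R)^2$, omitting a term when $L=0$ or $R=\infty$. The concavity in the first lemma goes back to Pratt (1981).

**Lemma 1.** *Under (C1) and (C2), uniformly on $\Theta$, the function $\ell_\theta$ and its first three derivatives in the finite coordinates of $(\theta(L),\theta(R))$ are bounded, and $-\ddot\ell_\theta[w,w]\asymp|w|^2$. Moreover,*
$$P\dot\ell[w]=0,\quad P\ddot\ell[v,w]=-\langle v,w\rangle,\quad \|w\|^2\asymp P|w|^2,\quad P(\ell_{\theta_0}-\ell_\theta)\asymp\|\theta-\theta_0\|^2.$$

**Proof.** When both coordinates are finite, $(x,y)=(\theta(L),\theta(R))$ lies in a compact set on which $y-x\ge\delta_0/(2B_0)$. This gives the boundedness.

Put $\pi=F(y)-F(x)$ and $\bar s=\{f(y)-f(x)\}/\pi$. The Hessian of $-\log\pi$ has off-diagonal entry $-f(x)f(y)/\pi^2$ and row sums
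$$\frac{f(x)}{\pi}\Big\{\frac{f'}{f}(x)-\bar s\Big\},\qquad \frac{f(y)}{\pi}\Big\{\bar s-\frac{f'}{f}(y)\Big\}.$$
The function $(f'/f)(u)=1-(1+r)e^u/(1+re^u)$ is strictly decreasing, and $\bar s$ is its $f$-weighted mean over $(x,y)$. Both row sums are therefore positive. The Hessian is strictly diagonally dominant, hence uniformly positive definite by compactness. The same formulas cover an infinite endpoint, with $f(\pm\infty)=0$.

Given the covariates and examination times, the interval probabilities sum to one. Differentiating this identity gives the two equalities. The remaining claims follow from them and Taylor's theorem. ∎

**Lemma 2.** *Assume (C1)–(C4). Let $\theta^\circ\in\Theta$ be nonrandom. Let $m_\theta$, $\theta\in\Theta_n\cup\{\theta^\circ\}$, be nonrandom functions with $m_{\theta^\circ}=0$ and $|m_\theta-m_{\theta'}|\lesssim|\theta-\theta'|$. With probability at least $1-1/n$, for all $\theta\in\Theta_n$,*
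$$|(\mathbb P_n-P)m_\theta|\lesssim\epsilon\|\theta-\theta^\circ\|+\epsilon^2,\qquad \mathbb P_nm_\theta^2\lesssim\|\theta-\theta^\circ\|^2+\epsilon^2.$$
*With probability at least $1-1/n$, every $\hat\theta$ in (1) satisfies $\|\hat\theta-\theta_0\|=O(\epsilon)$ and $\hat\beta-\beta_0=O(\epsilon)$. These statements remain true, with the same sieve, for sample sizes between $n/2$ and $n$.*

**Proof.** The set $\Theta_n$ has an $O(1/n)$-net of log-cardinality $O(\kappa)$. Each $m_\theta$ is bounded and has $Pm_\theta^2\lesssim\|\theta-\theta^\circ\|^2$. Bernstein's inequality and a union bound give the first inequality. Applying it to $m_\theta^2$ gives the second.

Now take $m_\theta=\ell_\theta-\ell_{\theta_0}$ and compare $\hat\theta$ with the approximant in (C4) for $g=0$. Lemma 1 yields $\|\hat\theta-\theta_0\|^2\lesssim\epsilon\|\hat\theta-\theta_0\|+\epsilon^2$. Finally,
$$\langle X_j-g_j^*,\theta-\theta'\rangle=\{I(\beta-\beta')\}_j,\tag{S1}$$
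which gives the bound for $\hat\beta$. ∎

The next lemma is a stability statement of the type studied by Caponnetto and Rakhlin (2006). We prove the form we need by deleting observations at random.

**Lemma 3.** *Assume (C1)–(C4), and let $\tilde\theta$ maximize $\mathcal L_n$ over $\Theta_n$. For $\epsilon^2\le t\le1$,*
$$E\sup\big\{\mathbb P_n|\ell_\theta-\ell_{\tilde\theta}|:\ \theta\in\Theta_n,\ \mathcal L_n(\theta)\ge\mathcal L_n(\tilde\theta)-t\big\}\lesssim\epsilon\,t^{1/2}.$$

**Proof.** Let $k=\lceil t/\epsilon^2\rceil$, which is at most $n/2$ for large $n$. Let $Q_m$ be the expected maximum over $\Theta_n$ of the log-likelihood of $m$ observations, and let $\theta'$ be a maximizer for the first $n-k$ observations. By Lemma 2 and boundedness,
$$E(\mathbb P_{n-k}-P)\ell_{\theta'}=E(\mathbb P_{n-k}-P)(\ell_{\theta'}-\ell_{\theta_0})\le C\epsilon^2.$$
Using $\theta'$ on the full sample gives $Q_n\ge Q_{n-k}+k\{Q_{n-k}/(n-k)-C\epsilon^2\}$. Hence
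$$Q_{n-k}-\frac{n-k}{n}Q_n\le Ck\epsilon^2.\tag{S2}$$

Let $\mathcal S$ be an independent, uniformly chosen set of $k$ indices, and put
$$Z=\max_{\theta\in\Theta_n}\sum_{i\notin\mathcal S}(\ell_{\theta,i}-\ell_{\tilde\theta,i})\ge0.$$
The left side of (S2) equals $EZ$. Now let $\theta$ attain the supremum in the lemma, and set $y_i=\ell_{\tilde\theta,i}-\ell_{\theta,i}$. Their mean satisfies $0\le n\bar y\le t$, so
$$Z\ge\Big(-\sum_{i\notin\mathcal S}y_i\Big)_+\ge\Big\{\sum_{i\in\mathcal S}(y_i-\bar y)\Big\}_+-t.$$

Condition on the data. The last sum has mean zero, so its expected positive part is half its expected absolute value. Draw $i_1,\dots,i_k,j_1,\dots,j_k$ without replacement. The joint law of the differences $y_{i_l}-y_{j_l}$ is unchanged by reversing any of their signs. The triangle, Khintchine and Cauchy–Schwarz inequalities give
$$2E\Big|\sum_{i\in\mathcal S}(y_i-\bar y)\Big|\ge E\Big|\sum_{l=1}^k(y_{i_l}-y_{j_l})\Big|\ge cE\Big\{\sum_{l=1}^k(y_{i_l}-y_{j_l})^2\Big\}^{1/2}\ge c\sqrt k\,E|y_{i_1}-y_{j_1}|.$$
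By Jensen's inequality, $E|y_{i_1}-y_{j_1}|\ge n^{-1}\sum_i|y_i-\bar y|$. Averaging over the data and using (S2), we obtain
$$E\,n^{-1}\sum_i|y_i|\lesssim k^{-1/2}(t+k\epsilon^2)+t/n\lesssim\epsilon t^{1/2}.\qquad∎$$

## Section S.2: Proofs of Theorems 1–4

### Proof of Theorem 1

(a) Fix $j$ and $g\in\mathcal G$. Put $\delta=\|g-g_j^*\|$, $v=X_j-g$ and $\theta^\circ=\theta_0+hv$, which lies in $\Theta$ for large $n$. In this proof the $O(\cdot)$ terms may depend on $g$, but $c$ and $C$ do not.

Let $\theta\in\Theta_n$ have coefficient $\hat\beta+he_j$, and put $w=\theta-\theta^\circ$. Lemma 1 gives
$$P\dot\ell_{\theta^\circ}[w]=-h\langle v,w\rangle+O(h^2\|w\|).$$
By (S1) and Lemma 2, $|\langle v,w\rangle|\le\delta\|w\|+C\epsilon$. Strong concavity and Lemma 2 therefore imply
$$\mathbb P_n(\ell_\theta-\ell_{\theta^\circ})\le-c\|w\|^2+h\delta\|w\|+O\{(h^2+\epsilon)\|w\|+h\epsilon+\epsilon^2\}.$$

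By (C4), one such $\theta$ has $\|w\|=O(\epsilon)$. For that $\theta$, the same expansion bounds the left side below by $-O(h\epsilon+\epsilon^2)$. Since $\tau/n\le\epsilon^2$, it follows that
$$\|\hat\theta_j-\theta^\circ\|\le Ch\delta+O(h^2+\sqrt{h\epsilon}+\epsilon).\tag{S3}$$
This bound holds whatever the ratio $h/\epsilon$.

Now write
$$hD_j=(\ell_{\hat\theta_j}-\ell_{\theta^\circ})+(\ell_{\theta^\circ}-\ell_{\theta_0})-(\ell_{\hat\theta}-\ell_{\theta_0}).$$
The middle term is $h\dot\ell[v]+O(h^2)$, and $\mathbb P_n(\dot\ell[v]-\ell_j^*)^2\to\delta^2$. Lemma 2 and (S3) control the other two terms. If $h/\epsilon\to\infty$, we get $\mathbb P_n(D_j-\ell_j^*)^2\le C\delta^2+o_p(1)$. Since $\delta$ can be arbitrarily small, (a) follows.

(b) Let $\theta'$ be an exact refit. By (S3), it is consistent. The function $s\mapsto\mathcal L_n(\theta'+s)$ has derivative zero at $s=0$ and second derivative $O(n)$. Hence both $\theta'+s$ and $\theta'-s$ satisfy (1) when $s=c(\tau/n)^{1/2}$ with $c$ small.

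Their numerical scores satisfy
$$D_j^+-D_j^-=(2s/h)\{\dot\ell_{\theta'}[1]+O(s)\}.$$
By Lemma 2, $\mathbb P_n\dot\ell_{\theta'}[1]^2\to\|1\|^2>0$. The larger of $\mathbb P_n(D_j^\pm)^2$ is at least $\mathbb P_n(D_j^+-D_j^-)^2/4\gtrsim\tau/(nh^2)$. ∎

### Proof of Theorem 2

We first record facts that are also used for Theorem 4. Under $P_0$, let $\sigma=1$ if $T\le1$ and $\sigma=-1$ otherwise. Then $\sigma$ is a fair sign independent of $(X,W)$. Our sieves fix $\Lambda=\Lambda_0$ and take $\mathcal D=[-1,1]$, so
$$\ell_\theta=\sigma u/2-A(u),\qquad u=\beta X+\phi(W),\qquad A(u)=\log\{2\cosh(u/2)\}.$$
Here $g^*=0$ and $\ell^*=\sigma X/2$. Condition (C5) holds with $g_{n1}=0$. Condition (C4) holds with $\mathcal G=\{0\}$ if some member of the sieve has $\|\phi\|\lesssim\epsilon$.

Write the log-likelihood as $\mathcal L_n(\beta,\phi)$. The function $\mathcal L_n(\beta,0)=\beta\sum_i\sigma_iX_i/2-nA(\beta)$ has curvature of order $n$ on $\mathcal D$, and its maximizer $\check\beta$ satisfies $n^{1/2}\check\beta\to N(0,4)$ in distribution. Both constructions will have the following property:
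$$\beta\mapsto\mathcal L_n(\beta,\phi)-\mathcal L_n(\beta,0)\ \text{ is } C\kappa\text{-Lipschitz for every }\phi\text{ in the sieve.}\tag{S4}$$
Then $pl_n(\beta)-\mathcal L_n(\beta,0)$ is also $C\kappa$-Lipschitz. An exact maximizer therefore has
$$|\hat\beta-\check\beta|\lesssim\kappa/n,\qquad \bar I=1/4+o_p(1)+O\{\kappa/(nh)\}.$$
Since $\kappa=o(n^{1/2})$, this proves (2).

*The sieve.* Take $m=\lceil\kappa\rceil$ disjoint intervals of length $1/n$, which we call cells. Let $u_1,\dots,u_m$ be equally spaced over $[-b,b]$, where $b=2h+\sqrt{h\epsilon}\asymp\sqrt{h\epsilon}$. For $\omega\in\{-1,1\}^m$, let $\phi$ equal $u_l+\omega_l$ on cell $l$ and zero elsewhere.

There are $2^m$ such functions, each with $\|\phi\|\lesssim\epsilon$, so (C1)–(C5) hold. Only $O(\kappa)$ subjects fall in the cells, so (S4) holds. To obtain networks, replace each cell indicator by a trapezoid with ramps of width $n^{-3}$, which uses four ReLU units. With probability tending to one no $W_i$ lies on a ramp, and the likelihood is unchanged.

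*Tied cells.* Call a cell *tied* if it contains exactly two subjects, both with $X=1$ and with opposite values of $\sigma$. The probability of this tends to $p_*=1/(16e)$.

Among any $m'$ given cells, the number whose contents have a specified property has variance at most $4m'$. Indeed, resampling one subject changes the count by at most 2, and changes it with probability at most $2m'/n$, so the Efron–Stein inequality applies.

Divide $[-b,b]$ into $\lceil6b/h\rceil$ equal blocks. Since $\epsilon/h\lesssim\kappa^{1/2}$, there are $O(\kappa^{1/4})$ blocks. Each contains the offsets of $m'\asymp\kappa\sqrt{h/\epsilon}\gtrsim\kappa^{3/4}$ cells. By Chebyshev's inequality and a union bound, every block has at least $cm'$ tied cells.

*The jump.* A tied cell contributes $-2A(\beta+u_l+\omega_l)$ to the log-likelihood. Its optimal sign is $\omega_l=-\operatorname{sign}(\beta+u_l)$. This sign therefore differs between the fit and the refit whenever $u_l\in(-\hat\beta-h,-\hat\beta)$.

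Because $\sqrt{nh\epsilon}\to\infty$, that interval lies within $[-b,b]$ and contains a whole block. Each subject in a tied cell of this block has $|D_1|=\{1+o(1)\}/h$. Subjects outside the cells have $D_1=\sigma X/2+o_p(1)$ uniformly. Hence
$$\hat I\ge\frac14-o_p(1)+\frac{c\kappa\sqrt{h/\epsilon}}{nh^2}=I-o_p(1)+c(\epsilon/h)^{3/2}.$$
The $o_p(1)$ term can be absorbed because $\epsilon/h\gtrsim1$. If $h\asymp n^{-1/2}$, then $\hat I\to\infty$, and (2) gives $(n\hat I)^{1/2}|\hat\beta|\to\infty$ in probability. ∎

### Proof of Theorem 3

Clipping is 1-Lipschitz and leaves $\ell_j^*$ unchanged. It is therefore enough to prove $\mathbb P_n|D_j-\ell_j^*|\to0$ in probability. By Theorem 1(a) and a subsequence argument, we may assume $h\lesssim\epsilon$. Then (3) forces $\rho=h\kappa+\tau\to0$.

Put $v=X_j-g_{nj}$ and move the refit back to $\bar\theta=\hat\theta_j-hv$. By (C5), $\bar\theta\in\Theta_n$. By Lemma 2 and (S3) with $g=0$, both $\hat\theta$ and $\bar\theta$ are within $O(\epsilon)$ of $\theta_0$. Define
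$$\Psi_\theta=h^{-1}(\ell_{\theta+hv}-\ell_\theta)=\int_0^1\dot\ell_{\theta+shv}[v]\,ds.$$
Lemma 1 gives $|\Psi_\theta-\Psi_{\theta'}|\lesssim|\theta-\theta'|$ and
$$P(\Psi_\theta-\Psi_{\theta_0})=-\langle v,\theta-\theta_0\rangle+O(\|\theta-\theta_0\|^2+h\|\theta-\theta_0\|).$$
The parameters $\bar\theta$ and $\hat\theta$ share the coefficient $\hat\beta$. By (S1),
$$\langle v,\bar\theta-\hat\theta\rangle=\langle g_j^*-g_{nj},\bar\theta-\hat\theta\rangle=O(\epsilon^2).$$
Lemma 2 now yields $\mathbb P_n(\Psi_{\bar\theta}-\Psi_{\hat\theta})=O(\epsilon^2)$.

By (C5), $\hat\theta+hv$ is a candidate for the refit, so $\mathcal L_n(\bar\theta+hv)\ge\mathcal L_n(\hat\theta+hv)-\tau$. Consequently,
$$\mathcal L_n(\bar\theta)\ge\mathcal L_n(\hat\theta)-\tau-nh\,\mathbb P_n(\Psi_{\bar\theta}-\Psi_{\hat\theta})\ge\max_{\Theta_n}\mathcal L_n-2\tau-Ch\kappa.$$
Thus $\bar\theta$ and $\hat\theta$ both come within $C\rho$ of the global maximum. Since $\epsilon^2\le C\rho\le1$ for large $n$, Lemma 3 gives
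$$\mathbb P_n|\ell_{\bar\theta}-\ell_{\hat\theta}|=O_p(\epsilon\rho^{1/2})=o_p(h).$$

Finally, $D_j=\Psi_{\bar\theta}+h^{-1}(\ell_{\bar\theta}-\ell_{\hat\theta})$. Lemma 2 gives $\mathbb P_n(\Psi_{\bar\theta}-\Psi_{\theta_0})^2\to0$. We also have $\Psi_{\theta_0}=\dot\ell[v]+O(h)$ and $P(\dot\ell[v]-\ell_j^*)^2\to0$. These facts complete the proof. ∎

### Proof of Theorem 4

We work under $P_0$ with the notation from the proof of Theorem 2. The construction has two parts. The first is a curve of length of order $\epsilon$ along which the log-likelihood varies by only $O_p(1)$. The second is a set of $O(\kappa)$ cells that pushes the maximizer along this curve when $\beta$ changes. The first part uses the small fluctuations of a maximum of many independent sums, a standard instance of superconcentration (Chatterjee, 2014).

*Step 1: two nearly deterministic maxima.* Let $J_1=[0,1/3)$, $J_2=[1/3,2/3)$ and $N=\lceil e^\kappa\rceil$. Let $\psi_1,\dots,\psi_N$ be Rademacher functions rescaled to each $J_l$, so that they are independent fair signs when $W$ is uniform on $J_l$. Let $n_l$ be the number of subjects in $J_l$, and put
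$$S_l=\max_{k\le N}\sum_{i:W_i\in J_l}\sigma_i\psi_k(W_i),\qquad l=1,2.$$
We claim that
$$S_l=\mu+O_p(1/\epsilon)\quad\text{for a nonrandom }\mu\asymp n\epsilon.\tag{S5}$$

Given $n_l=\nu\in[n/4,n/2]$, the variable $S_l$ is the maximum of $N$ independent copies of a sum $S$ of $\nu$ fair signs. Let $\pi(x)=\Pr(S\ge x)$, and let $x_*$ be the largest attainable value with $N\pi(x_*)\ge1$. Hoeffding's inequality and the Stirling bound $\Pr(S=x)\ge cn^{-1/2}e^{-x^2/\nu}$ show that $x_*\asymp\sqrt{n\kappa}=n\epsilon$.

For attainable $x\ge0$,
$$\frac{\Pr(S=x+2)}{\Pr(S=x)}=\frac{\nu-x}{\nu+x+2}\le e^{-x/n},$$
and hence $\pi(x+2)\le e^{-x/n}\pi(x)$. It follows that, given $n_l=\nu$,
$$\Pr(S_l\ge x_*+2+2j)\le e^{-cj\epsilon}\ \ (j\ge0),\qquad \Pr(S_l<x_*-2j)\le\exp(-e^{cj\epsilon})\ \ (0\le j\le x_*/4).$$
At the largest allowed $j$, the second bound is at most $\exp(-n^c)$. Thus $E(|S_l-x_*|\mid n_l=\nu)\lesssim1/\epsilon$.

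Let $\mu(\nu)=E(S_l\mid n_l=\nu)$. By Jensen's inequality, $\mu(\nu)$ is nondecreasing. Also $\mu(\nu)/\nu$ is nonincreasing, because a mean is the average of its leave-one-out means. With $\mu=\mu(\lfloor n/3\rfloor)$, we get $\mu(n_l)-\mu=O_p(n^{1/2}\epsilon)=o_p(1/\epsilon)$. This proves (S5).

*Step 2: a nearly flat curve.* Let $\phi=a_l\psi_{k_l}$ on $J_l$, with $a_l>0$. At $\beta=0$, after maximizing over $k_1$ and $k_2$, these subjects contribute $\sum_l\{a_lS_l/2-n_lA(a_l)\}$.

The function $\Gamma(a)=a\mu/2-nA(a)/3$ is maximized at some $a_0\asymp\epsilon$. Since $A''(a)=1/4+O(a^2)$,
$$\chi(x)=\frac{24\{\Gamma(a_0)-\Gamma(a_0+a_0x)\}}{na_0^2}\longrightarrow x^2\quad\text{in }C^2[-1,1].$$
For a constant $C_*$ and $|x|\le1/4$, define $y(x)\in(0,1)$ by
$$\chi(x)+\chi(y)=\frac14+\frac{24C_*x^2}{na_0^2}.$$
As $na_0^2\to\infty$, implicit differentiation shows that $y(x)\to(1/4-x^2)^{1/2}$ in $C^2$, whatever the value of $C_*$.

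Set $a_1=a_0(1+x)$ and $a_2=a_0\{1+y(x)\}$. The contribution above becomes
$$\Phi(x)=\text{const}-C_*x^2+\sum_{l=1}^2\{a_l(S_l-\mu)/2-(n_l-n/3)A(a_l)\}.$$
By (S5), the first two derivatives of the sum are uniformly $O_p(1+n^{1/2}\epsilon^2)=O_p(1)$. For large $n$, this bound does not depend on $C_*$.

Fix $C_*$ so large that both derivatives are bounded by $C_*/8$ with probability at least $0.9$. On that event, $-3C_*\le\Phi''\le-C_*$, and the maximizer $x^\circ$ of $\Phi$ satisfies $|x^\circ|\le1/16$.

*Step 3: two separated subsets of the curve.* Let $\Delta=\lambda\rho^{1/2}$, where the constant $\lambda\in(0,1/8]$ satisfies $3C_*\lambda^2\le2$. Let $\mathcal A$ be the part of the grid $x_0+\Delta\mathbb Z$ in $[-1/4,1/4]$. Let $\mathcal B$ be the set of points of that interval at distance at least $\Delta/8$ from the grid.

If $x_0$ is uniform on $[0,\Delta]$, any given point of the interval lies in $\mathcal B$ with probability $3/4$. We can therefore fix a nonrandom $x_0$ such that, with probability at least $1/2$, the event of Step 2 occurs and $x^\circ\in\mathcal B$. Call this joint event $E_1$. It depends only on the pairs $(\sigma_i,W_i)$, and on it
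$$\frac{C_*\lambda^2\rho}{128}\le\max_{\mathcal B}\Phi-\max_{\mathcal A}\Phi\le\rho.\tag{S6}$$

*Step 4: dependence on $\beta$.* For signs $X$ and $\psi$,
$$A(\beta X+a\psi)=\tfrac12\{A(\beta+a)+A(\beta-a)\}+\tfrac12X\psi\{A(\beta+a)-A(\beta-a)\}.\tag{S7}$$
By Hoeffding's inequality, $|\sum_{W_i\in J_l}X_i\psi_k(W_i)|\le2\sqrt{n\kappa}$ for all $k$ and $l$. The contribution of $J_1\cup J_2$ to $\mathcal L_n(\beta,\phi)-\mathcal L_n(\beta,0)$ therefore has $\beta$-derivative bounded by
$$C(n\epsilon^2+\epsilon\sqrt{n\kappa})\le C_0\kappa,$$
uniformly in $x,k_1,k_2$.

*Step 5: the cells.* Place $m=\lceil C_1\kappa\rceil$ cells of length $1/n$ in $[2/3,1]$. Let $\phi=\omega_l\in\{-1,1\}$ on cell $l$, and let $\phi=0$ on the rest of $[2/3,1]$. Let $s_l$ and $\xi_l$ be the sums of $\sigma_i$ and $X_i$ over cell $l$. By (S7), the part of the log-likelihood that depends on $\omega$ is
$$\frac12\sum_{l=1}^m\omega_l(s_l-\zeta\xi_l),\qquad \zeta=A(\beta+1)-A(\beta-1),\tag{S8}$$
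where $\zeta/\beta$ lies between two positive constants.

Let $p_+=\lim\Pr(s_l\ge0)$. Let $\Omega$ be the set of sign vectors with at least $(p_+-p_*/4)m$ positive entries. Let $V(\beta)\ge0$ be the loss in the maximum of (S8) caused by restricting $\omega$ to $\Omega$. The cell frequencies used below converge by the variance bound in the proof of Theorem 2.

For an upper bound on $V$, take $\omega_l=1$ exactly when $s_l\ge0$. This vector lies in $\Omega$, so
$$V(\beta)\le|\zeta|\sum_l|\xi_l|\le Cm|\beta|.$$

For a lower bound, choose $n_0$ so that the limiting probability of more than $n_0$ subjects in a cell is below $p_*/8$. Let $\beta>0$ be small enough that $\zeta(n_0+2)\le1$. Then $s_l-\zeta\xi_l\le-2\zeta$ for every tied cell, and also for every cell with $s_l<0$ and at most $n_0$ subjects. These cells make up a fraction at least $1-p_++3p_*/4$.

Every $\omega\in\Omega$ must give a positive sign to at least $p_*m/2$ of them, at a loss of at least $2\zeta$ each. Thus $V(\beta)\ge p_*m\zeta$. Fix $C_1$ so large that
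$$V(\beta)\ge(2C_0+4)\kappa\beta\quad\text{for all small }\beta>0.\tag{S9}$$

*Step 6: the sieve and the two fits.* The sieve contains two types of function, with $k_1,k_2\le N$ free in both:

- type A has $x\in\mathcal A$ and any $\omega$;
- type B has $x\in\mathcal B$ and $\omega\in\Omega$.

It is compact and has a $1/n$-net of log-cardinality $2\log N+m\log2+O(\log n)=O(\kappa)$. Every member has $\|\phi\|\lesssim\epsilon$. Hence (C1)–(C5) hold. Step 4 and the $O(\kappa)$ bound on the number of subjects in cells give (S4). We take $\hat\theta$ to be an exact maximizer, so (2) holds.

Let $H(\beta)$ be the best type A log-likelihood minus the best type B log-likelihood. Within each type, the maximization separates over the curve and the cells. By Step 4,
$$\Big|H(\beta)-V(\beta)+\max_{\mathcal B}\Phi-\max_{\mathcal A}\Phi\Big|\le2C_0\kappa|\beta|.$$

Let $E_2=\{|\check\beta|\le c_2n^{-1/2}\}$. This event depends only on the products $\sigma_iX_i$, which are independent of the pairs $(\sigma_i,W_i)$. Thus $\liminf\Pr(E_1\cap E_2)>0$ for every $c_2>0$.

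On $E_1\cap E_2$ we have $|\hat\beta|\le2c_2n^{-1/2}$. Recall that $h\gtrsim n^{-1/2}$ and $\rho\gtrsim\kappa n^{-1/2}$. For small $c_2$ we therefore have $|\hat\beta|\le h/2$, and (S6) and (S9) give
$$H(\hat\beta)\le C\kappa|\hat\beta|-C_*\lambda^2\rho/128<0,\qquad H(\hat\beta+h)\ge2h\kappa-\rho>-\tau.$$
So the fit $\hat\phi$ has type B, while the best type A function at $\hat\beta+h$ satisfies (1). Take that function as the refit $\hat\phi_1$ on this event, and take an exact refit otherwise. If $\tau=0$, every exact refit has type A on this event.

*Step 7: the clipped estimator.* Put $z=(\hat\phi_1-\hat\phi)/h$. The two amplitudes on $J_1$ differ by at least $a_0\Delta/8$. Hence, everywhere on $J_1$,
$$|z|\gtrsim\epsilon\rho^{1/2}/h\gtrsim1.$$
Outside the cells, the mean value theorem gives $D_1=\{\sigma/2+o_p(1)\}\{X+z(W)\}$ uniformly. Since $M\ge1$ and the cells contain $o(n)$ subjects,
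$$\tilde I\ge\mathbb P_n\min[\{X+z(W)\}^2/4,\ 1]-o_p(1).$$

The possible functions $z$ have an $o(1)$-net of log-cardinality $O(\kappa)=o(n)$. By Hoeffding's inequality, we may replace $\mathbb P_n$ by $P$ uniformly over them. For any real $z$,
$$\frac12\sum_{X=\pm1}\min\{(X+z)^2/4,\ 1\}\ge\frac{1+\min(z^2,1)}{4}.$$
Because $J_1$ has probability $1/3$, it follows that $\tilde I\ge1/4+c$ on $E_1\cap E_2$, apart from an event of vanishing probability. ∎

## Section S.3: Proof of Proposition 1

Given the covariates and examination times, the points $\theta_0(U_k)$ divide the real line into intervals $\mathcal J_k$. By the Cauchy–Schwarz inequality,
$$E(\dot\ell[1]^2\mid X,W,U_1,\dots,U_K)=\sum_k\frac{(\int_{\mathcal J_k}f')^2}{\int_{\mathcal J_k}f}\le\int\frac{f'^2}{f}.$$
With $S=1-F$, we have $f'/f=\{(1+r)S^r-1\}/r$, interpreted as $1+\log S$ when $r=0$. Hence
$$\int\frac{f'^2}{f}=\int_0^1\Big\{\frac{(1+r)s^r-1}{r}\Big\}^2ds=\frac1{1+2r}.$$
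Constants are nuisance directions, so
$$I_{jj}\le\|X_j-EX_j\|^2=E\{(X_j-EX_j)^2\dot\ell[1]^2\}\le\frac{\operatorname{Var}(X_j)}{1+2r}.$$
The result follows from $(I^{-1})_{jj}\ge1/I_{jj}$. ∎
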